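# The Limits of K-Adaptability in Multi-Stage Robust Binary Programming

Claude

*Autonomous unpublished manuscript*

K-adaptability approximates two-stage robust binary programs by mixed-integer linear programs (MILPs) of moderate size, but its multi-stage extension grows exponentially with the number $T$ of recourse stages. We prove, without complexity assumptions, that exact reformulations cannot avoid this growth, even if the uncertainty set is a box and affects only the objective. For all $K\ge2$ and $T$, we construct an instance of length polynomial in $K$ and $T$ for which every rational MILP with the same optimal value has at least $K^T$ bits. This is tight up to a polynomial factor. For every fixed $K\ge2$, deciding whether K-adaptability is exact under objective uncertainty is NEXP-complete, even if the underlying problem is known to have optimal value zero and $K+1$ policies per stage attain it. Under constraint uncertainty, feasibility is complete for the second level of the exponential hierarchy, which excludes exact reformulations computable in singly exponential time unless NEXP = coNEXP. Additive approximation of the optimal value is PSPACE-complete under objective uncertainty over a box and NEXP-hard under constraint uncertainty.

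*Key words:* robust optimization, integer programming, multi-stage problems, computational complexity

## 1. Introduction

Robust optimization owes much of its appeal to reformulations that turn a problem with infinitely many scenarios into a finite model for a standard solver. Binary recourse decisions obstruct the duality arguments behind these reformulations. K-adaptability, introduced by Bertsimas and Caramanis (2010), removes the obstruction by letting the decision maker prepare $K$ responses in advance and choose among them later.

Hanasusanto et al. (2015) develop this idea for two-stage robust binary programs. Under objective uncertainty, they obtain a MILP of polynomial size and show that $Q+1$ policies are optimal if there are $Q$ uncertain parameters. With $L$ uncertain constraints, the size of their model is proportional to $(L+1)^K$. They report that they could not extend these formulations to multiple stages without exponential growth. We ask whether any formulation can.

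The two-stage theory has since advanced considerably. Buchheim and Kurtz (2017) study problems without first-stage decisions, Subramanyam et al. (2020) give a branch-and-bound scheme for mixed-integer recourse, and Kurtz (2024) bounds the number of policies needed for nonlinear objectives and uncertain constraints. Poss et al. (2026) show that, for bounded discrete decisions and polyhedral uncertainty, K-adaptability with fixed $K$ is NP-complete, whereas the problem it approximates is $\Sigma_3^p$-complete.

Less is known about multiple stages. Vayanos et al. (2020) extend K-adaptability to this setting and derive MILPs that grow exponentially with the horizon. Goerigk et al. (2022) and Grüne et al. (2026) prove PSPACE-hardness for fully adaptive multi-stage problems with discrete uncertainty sets. Such results exclude compact MILPs only if NP ≠ PSPACE. They also do not address convex objective uncertainty, for which the two-stage problem lies in NP.

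We consider multi-stage robust binary programs of the form

$$
v=\min_{y_0}\ \sup_{\xi_1}\ \min_{y_1}\ \cdots\ \sup_{\xi_T}\ \min_{y_T}\ f(y,\xi),
\qquad
f(y,\xi)=\begin{cases}\xi^\top Cy&\text{if }Wy\le H\xi,\\+\infty&\text{otherwise.}\end{cases}
\tag{$\mathcal P$}
$$

Here $y=(y_0,\dots,y_T)$ with $y_t\in\{0,1\}^{M_t}$, and $\xi=(\xi_0,\dots,\xi_T)$ with $\xi_0=1$ and $\xi_t\in\mathbb R^{Q_t}$. The dimensions $M_t$ and $Q_t$ may be zero. The uncertainty set $\Xi=\{\xi:A\xi\le b\}$ is a nonempty polytope, and $\xi_t$ ranges over the values for which $(\xi_0,\dots,\xi_t)$ extends to a point of $\Xi$. All data are rational.

Even simple instances can have optimal values that are very long to write down.

**Example 1.** *Let $N=K^T$, and attach the values $u_0=1$ and $u_N=0$ to the endpoints of $[0,N]$. In each stage, the current interval is cut into $K$ equal parts. The adversary attaches values in $[-1,1]$ to the $K-1$ cut points, and the decision maker keeps one part. After $T$ stages she holds an interval $[j-1,j]$ and pays $u_{j-1}-2u_j$. We will see that this game is an instance of $\mathcal P$ with optimal value $1/(2^N-1)$.*

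Let $\mathcal K=\{1,\dots,K\}$. A *policy tree* is a complete $K$-ary tree of depth $T$ whose nodes at depth $t$ are labeled with decisions $y_t$. Each leaf $k=(k_1,\dots,k_T)\in\mathcal K^T$ determines a decision sequence $y^k$. The multi-stage K-adaptability problem is

$$
v_K=\min_{\text{policy trees}}\ \sup_{\xi_1}\ \min_{k_1\in\mathcal K}\ \cdots\ \sup_{\xi_T}\ \min_{k_T\in\mathcal K}\ f(y^k,\xi).
\tag{$\mathcal P_K$}
$$

We have $v_K\ge v$. For $T=1$, this is the problem of Hanasusanto et al. (2015) with binary first-stage decisions.

We establish three main results.

1. Under objective uncertainty, the worst-case size of a rational MILP with optimal value $v_K$ is $K^T$, up to a polynomial factor. The lower bound also applies to every conservative approximation of $\mathcal P$ that is at least as good as $\mathcal P_K$.

2. Under objective uncertainty and for every fixed $K\ge2$, deciding whether $v_K=v$ is NEXP-complete, even if $v=v_{K+1}=0$. The difficulty thus comes from the restriction to $K$ policies. It follows unconditionally that even a MILP that only decides whether $v_K\le0$ takes exponential time to construct.

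3. Under constraint uncertainty and for every fixed $K\ge2$, feasibility of $\mathcal P_K$ is complete for the second level of the exponential hierarchy, again even if $v=v_{K+1}=0$.

Our proofs borrow several classical devices. Searching a long sequence by subdivision goes back to Savitch (1970), and packing many equations into the digits of one goes back to Karp (1972). Fischer and Rabin (1974) exploit exponentially long numbers in their lower bound for the theory of real addition, and Siegelmann and Sontag (1995) store strings in real numbers with gapped expansions. Our contribution is to make such devices work with a bilinear cost and binary decisions, and to use the limit of $K$ policies to force exponentially many binary commitments.

The results have limitations. They concern growing horizons, and our instances use last-stage costs or constraints that depend on earlier observations. The unconditional bounds under objective uncertainty also concern exact reformulations and rely on very small numbers. Propositions 3 and 4 describe what remains true at moderate accuracy.

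Section 2 treats objective uncertainty, Section 3 treats constraint uncertainty, and Section 4 concludes. The proofs appear in the Electronic Companion.

**Notation.** We write $|I|$ for the input length of an instance, with all stages and matrices listed explicitly, and $\mathbf e$ for the vector of ones. *The box* is the set $\{1\}\times[-1,1]^{Q_1+\dots+Q_T}$. All MILPs have rational data. The *size* of a MILP is the total number of binary digits in the numerators and denominators of its nonzero coefficients and right-hand sides. NEXP denotes nondeterministic time $2^{\mathrm{poly}}$. The class $\Sigma_2^{\mathrm{EXP}}=\mathrm{NEXP}^{\mathrm{NP}}$ consists of the languages $\{x:\exists z\,\forall w\ R(x,z,w)\}$, where $z$ and $w$ are strings of length $2^{\mathrm{poly}(|x|)}$ and $R$ is decidable in time $2^{\mathrm{poly}(|x|)}$.

## 2. The Multi-Stage Problem with Objective Uncertainty

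In this section, $H\xi$ is a constant vector $h$, and we call the resulting problems $\mathcal{PO}$ and $\mathcal{PO}_K$. We begin with a description of the adversary's strategies that also holds under constraint uncertainty. A *scenario tree* is a family of points $\xi^k\in\Xi$, $k\in\mathcal K^T$, in which $\xi^k_t$ depends only on $(k_1,\dots,k_{t-1})$.

**Observation 1.** *The objective value of a policy tree equals the supremum of $\min_k f(y^k,\xi^k)$ over all scenario trees.*

The bound on the number of policies due to Hanasusanto et al. (2015, Theorem 1) extends to concave objectives (Kurtz 2024, Theorem 2). Applying that argument stage by stage gives a sufficient condition for exactness.

**Proposition 1.** *Under objective uncertainty, $v_K=v$ whenever $Q_t\le K-1$ for all $t=1,\dots,T$.*

Our first theorem shows that a single additional scalar parameter makes exactness provably intractable to decide.

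**Theorem 1.** *Fix $K\ge2$. Under objective uncertainty, it is NEXP-complete to decide whether $v_K\le0$, and it is NEXP-complete to decide whether $v_K=v$. Both problems remain NEXP-hard on instances where*

*(i) $\Xi$ is the box and all data belong to $\{0,\pm1,\pm2\}$,*

*(ii) $Q_1=K$ and $Q_t=K-1$ for all $t\ge2$, and*

*(iii) $v=v_{K+1}=0$.*

In the proof, the first half of the horizon uses up all branches of the policy tree. Each of the $N$ nodes in the middle of the tree must therefore commit to a sign $\sigma_i$. The second half is a variant of Example 1 that multiplies this sign by a number $\rho_i$ with exponentially many prescribed digits. The objective value is $|\sum_i\sigma_i\rho_i|/N$, so that $\mathcal{PO}_K$ contains an exponentially large partition problem. A fully adaptive decision maker escapes that problem because she chooses her sign after observing $\xi_1$.

### 2.1. The Size of Mixed-Integer Linear Reformulations

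The dualization of Hanasusanto et al. (2015) extends to policy trees, see also Vayanos et al. (2020). We record the resulting model as a benchmark. Let $\mathcal S_t$ partition $\mathcal K^T$ into the classes of leaves that agree in $(k_1,\dots,k_{t-1})$, so that $\mathcal S_0$ and $\mathcal S_1$ have one class each. We write $[\cdot]_t$ for the block of a vector that corresponds to $\xi_t$.

**Proposition 2.** *For $K\ge2$, problem $\mathcal{PO}_K$ has the same optimal value as the following MILP, whose size is $K^T\mathrm{poly}(|I|)$.*

$$
\begin{aligned}
\text{minimize}\quad&\sum_k b^\top\alpha^k\\
\text{subject to}\quad&(y^k)_k\text{ is a policy tree},\quad \beta\ge0,\quad \mathbf e^\top\beta=1\\
&\sum_{k\in S}\big[A^\top\alpha^k-Cp^k\big]_t=0&&\forall S\in\mathcal S_t,\ t=0,\dots,T\\
&Wy^k\le h,\quad\alpha^k\ge0,\quad 0\le p^k\le y^k&&\forall k\in\mathcal K^T\\
&y^k-(1-\beta_k)\mathbf e\le p^k\le\beta_k\mathbf e&&\forall k\in\mathcal K^T.
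\end{aligned}
\tag{1}
$$

Model (1) is large because it lists the policy tree. One might hope for a smaller model that returns only the optimal value and the first decision, perhaps through general integer variables or large coefficients. No such model exists, however long we spend constructing it.

**Theorem 2.** *For all $K\ge2$ and $T\ge1$, there is an instance of $\mathcal{PO}$ over the box, with data in $\{0,\pm1,\pm2\}$ and length polynomial in $K$ and $T$, such that every MILP whose optimal value lies in $[v,v_K]$ has size at least $K^T$.*

Theorem 2 leaves open whether a small MILP could compare $v_K$ with a threshold without reproducing it. Theorem 1 rules out constructing such a model efficiently.

**Corollary 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $K\ge2$. No algorithm with running time $K^{cT}\mathrm{poly}(|I|)$ converts every instance of $\mathcal{PO}_K$ into a MILP that is feasible if and only if $v_K\le0$.*

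The positive optimal values in Theorem 1 can be doubly exponentially small. We next show that, unless PSPACE = NEXP, the theorem cannot hold with a gap of $2^{-\mathrm{poly}(|I|)}$. Nevertheless, unless NP = PSPACE, no MILP constructed in polynomial time approximates $v_K$ with an error below $1/4$.

**Proposition 3.** *Fix $K\ge2$ and consider objective uncertainty over the box.*

*(i) The value $v_K$ can be computed to additive accuracy $\epsilon$ in space polynomial in $|I|$ and $\log(1/\epsilon)$.*

*(ii) It is PSPACE-hard to distinguish $v=v_K=0$ from $v=v_K\ge1/2$.*

## 3. The Multi-Stage Problem with Constraint Uncertainty

If the constraints are uncertain, the adversary can defeat a leaf of the policy tree by violating any one of them. He thus makes exponentially many discrete choices of his own, which raises the complexity by one level.

**Theorem 3.** *Fix $K\ge2$. Deciding whether $v_K\le0$ in problem $\mathcal P_K$ is $\Sigma_2^{\mathrm{EXP}}$-complete. It remains $\Sigma_2^{\mathrm{EXP}}$-hard if $\Xi$ is the box, all data are integers of magnitude $O(K)$, $C=0$, and $v=v_{K+1}=0$.*

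Since $C=0$, the hard instances only ask whether $\mathcal P_K$ is feasible.

### 3.1. The Size of Mixed-Integer Linear Reformulations

The two-stage model of Hanasusanto et al. (2015) records, for each policy, either that it is feasible or which of the $L$ constraints it violates. For a policy tree, there are $(L+1)^{K^T}$ such records. Theorem 3 implies that this doubly exponential growth is unlikely to be reducible to the singly exponential growth of model (1).

**Corollary 2.** *Fix $K\ge2$. Unless NEXP = coNEXP, no algorithm with running time $2^{\mathrm{poly}(|I|)}$ converts every instance of $\mathcal P_K$ into a MILP that is feasible if and only if $\mathcal P_K$ is feasible.*

The same two-stage model disregards constraint violations below a tolerance $\epsilon$. A simple hitting set construction shows that tolerances do not remove the exponential growth.

**Proposition 4.** *Fix $K\ge2$. It is NEXP-hard to distinguish $v_K=0$ from $v_K=1$ in problem $\mathcal P_K$, even on instances with bounded data whose value is unchanged if the uncertain constraints are relaxed by any $\epsilon<1/2$. Moreover, for some $c'>0$, no algorithm with running time $2^{c'T}\mathrm{poly}(|I|)$ converts every such instance into a MILP whose optimal value differs from $v_K$ by less than $1/2$.*

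## 4. Conclusion

The exponential growth encountered by Hanasusanto et al. (2015) is inherent in exact reformulations of multi-stage K-adaptability. Under objective uncertainty, the direct extension of their model has the best possible worst-case size up to a polynomial factor. Their distinction between objective and constraint uncertainty persists, and it corresponds to the first two levels of the exponential hierarchy. By Theorem 2, every conservative MILP approximation whose size is polynomial in the input length must be strictly weaker than 2-adaptability on some instances.

## References

Bertsimas, D., C. Caramanis. 2010. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control* **55**(12) 2751–2766.

Buchheim, C., J. Kurtz. 2017. Min–max–min robust combinatorial optimization. *Mathematical Programming* **163** 1–23.

Conforti, M., G. Cornuéjols, G. Zambelli. 2014. *Integer Programming*. Springer.

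Fischer, M. J., M. O. Rabin. 1974. Super-exponential complexity of Presburger arithmetic. *SIAM–AMS Proceedings* **7** 27–41.

Goerigk, M., S. Lendl, L. Wulf. 2022. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Grüne, C., B. Johannes, J. B. Orlin, L. Wulf. 2026. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

Hanasusanto, G. A., D. Kuhn, W. Wiesemann. 2015. K-adaptability in two-stage robust binary programming. *Operations Research* **63**(4) 877–891.

Karp, R. M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, 85–103.

Kurtz, J. 2024. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* **31**(2) 288–301.

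Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Papadimitriou, C. H., M. Yannakakis. 1986. A note on succinct representations of graphs. *Information and Control* **71**(3) 181–185.

Poss, M., J. Kurtz, M. Goerigk, D. Henke. 2026. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* **4**(2) 177–192.

Seiferas, J. I., M. J. Fischer, A. R. Meyer. 1978. Separating nondeterministic time complexity classes. *Journal of the ACM* **25**(1) 146–167.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* **39**(4) 869–877.

Siegelmann, H. T., E. D. Sontag. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* **50**(1) 132–150.

Subramanyam, A., C. E. Gounaris, W. Wiesemann. 2020. K-adaptability in two-stage mixed-integer robust optimization. *Mathematical Programming Computation* **12** 193–224.

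Vayanos, P., A. Georghiou, H. Yu. 2020. Robust optimization with decision-dependent information discovery. arXiv:2004.08490.

## E-Companion: Proofs

A *succinct formula* is a conjunction of clauses with three literals each (repetitions allowed), given by a Boolean circuit that maps $j$ to the $j$-th clause. We use the following standard facts.

**(F1)** Consider a language in $\mathrm{NTIME}(2^{p(m)})$, where $p(m)\ge m$ is a polynomial. The Cook–Levin construction maps each input of length $m$, in polynomial time, to a succinct formula with $2^{O(p(m))}$ variables and clauses that is satisfiable exactly if the input is in the language (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20). For a language in $\Sigma_2^{\mathrm{EXP}}$, the same construction applied to the negation of $R$ gives a succinct formula $\varphi(z,w)$, where $w$ includes the tableau variables. The input is then in the language exactly if $\varphi(z,\cdot)$ is unsatisfiable for some $z$.

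**(F2)** MILP feasibility is in NP, and finite optimal values of MILPs are attained (Conforti et al. 2014, Section 4.8).

**(F3)** Some language belongs to $\mathrm{NTIME}(4^m)$ but not to $\mathrm{NTIME}(2^m)$ (Seiferas et al. 1978).

**(F4)** Every language in PSPACE has a polynomial-time public-coin interactive proof whose maximal acceptance probability is $1$ for members and at most $1/2$ for nonmembers (Shamir 1992).

**Proof of Observation 1.** We use backward induction on the depth. Given the parameters revealed so far, the adversary's choices below different children of a node are independent of each other. The induction step is therefore the identity
$$\min_k\sup_{a_k}F_k(a_k)=\sup_{a_1,\dots,a_K}\min_kF_k(a_k),$$
which holds for extended real-valued functions on nonempty sets. The argument applies to every finite tree. In particular, it applies to the tree of all decision sequences, which represents $\mathcal P$ for fixed $y_0$. □

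**Proof of Proposition 1.** Let $\Xi^t$ be the projection of $\Xi$ onto $(\xi_0,\dots,\xi_t)$. Call a $K$-ary subtree below a history $(y_0,\dots,y_t)$ *clean* if all its leaves satisfy $Wy\le h$. Its value is a finite concave function on $\Xi^t$, since minima and partial maximization over convex sets preserve concavity.

We claim that, after every history and at every point of $\Xi^t$, the fully adaptive value is the minimum of the values of the clean subtrees, where $\min\emptyset=+\infty$. This is clear for $t=T$. Suppose that it holds for $t$, and fix a history and a point of $\Xi^{t-1}$. If the history has no feasible completion, both sides are $+\infty$. Otherwise the fully adaptive value is $\tau=\sup_{\xi_t}\min_VV(\xi_t)$, where $V$ ranges over the finitely many value functions of clean subtrees below all choices of $y_t$.

The convex sets $\{\xi_t\text{ admissible}:V(\xi_t)>\tau\}\subseteq\mathbb R^{Q_t}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $Q_t+1\le K$ of them. Joining the corresponding subtrees, with repetitions if necessary, gives a clean subtree whose value at the fixed point is at most $\tau$. No subtree does better than full adaptability, so the claim follows. As $\Xi^0$ is a single point, the case $t=0$ gives $v_K=v$. □

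We describe our instances as games, which the next lemma translates into the form $\mathcal P$.

**Lemma 1.** *Consider a game over $\Xi$ in which the decision maker's options in each stage are encoded by bits and unit vectors. Let $\Gamma$ be a positive integer, and let $g_1,\dots,g_J$ be affine functions with $g_r\ge-\Gamma$ on $\Xi$. Suppose that a Boolean circuit maps each sequence of options to*

*(a) the coefficients of $\xi$ in the cost, which are integers in $[-\Gamma,\Gamma]$, and*

*(b) the indices $r$ for which the constraint $g_r(\xi)\ge0$ is imposed.*

*Then an instance of $\mathcal P$ with the same values $v$ and $v_K$, for all $K$, can be built in time polynomial in $\Gamma$ and the length of this description. If $J=0$, it is an instance of $\mathcal{PO}$ in which $C$, $W$ and $h$ have entries in $\{0,\pm1,\pm2\}$.*

*Proof.* Unit vectors are enforced by requiring their entries to sum to one. Write the circuit with NAND gates, and append one binary variable per gate to $y_T$. A gate with inputs $a,a'$ and output $o$ is enforced by $o\ge1-a$, $o\ge1-a'$ and $o\le2-a-a'$. Let the circuit output each cost coefficient in unary, as the difference of two sums of $\Gamma$ bits. The cost is then $\xi^\top Cy$ for a matrix $C$ with entries in $\{0,\pm1\}$. If the output bit $\chi_r$ indicates that constraint $r$ is imposed, we add $\Gamma\chi_r\le\Gamma+g_r(\xi)$.

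Each sequence of options has exactly one valid vector of gate values. Invalid labels have infinite cost and can be replaced with valid ones without loss. Hence $v$ and $v_K$ are preserved. □

If no stage after a given one has more than $K$ options, we may assume that a policy tree lists all options in those stages. The continuation is then fully adaptive.

A *search of depth $n$* is the $n$-stage subdivision of $[0,N]$, $N=K^n$, described in Example 1. We allow the values $u_j$ to lie in $[-1,1]$ or in $[-1,1]^2$, and $u_0$ and $u_N$ are prescribed. The decision maker's choices determine, in polynomial time, the final interval $[j-1,j]$ and the components of $\xi$ that hold $u_{j-1}$ and $u_j$.

**Lemma 2.** *(i) If a search ends with the cost $F_j(u_{j-1},u_j)$, then its value is*
$$\sup_{u_1,\dots,u_{N-1}}\ \min_{1\le j\le N}F_j(u_{j-1},u_j).$$

*(ii) Let the values be scalar with $u_0=u_N=0$. Let $s\in[-1,1]$ and $D\ge2$, and suppose that $\max_ja_j-\min_ja_j\le D-1$. For $F_j=a_js+u_{j-1}-Du_j$, the value is $\rho s$, where*
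$$\rho=\frac{\sum_{j=1}^ND^{j-1}a_j}{\sum_{j=1}^ND^{j-1}}.$$

*Proof.* Each of the points $1,\dots,N-1$ is a cut point of exactly one interval in the subdivision tree. Scenario trees thus correspond bijectively to sequences $(u_1,\dots,u_{N-1})$, and (i) follows from Observation 1.

For (ii), telescoping gives
$$\sum_{j=1}^ND^{j-1}(F_j-\rho s)=u_0-D^Nu_N.\tag{EC.1}$$
The right-hand side vanishes, so $\min_jF_j\le\rho s$. Conversely, set $u_0=0$ and $u_j=(u_{j-1}+(a_j-\rho)s)/D$ for $j=1,\dots,N$. Since $\rho$ is a weighted average of the $a_j$, we have $|a_j-\rho|\le D-1$, and $|u_j|\le1$ follows by induction. Every $F_j$ equals $\rho s$, and (EC.1) shows that $u_N=0$, as required. □

**Proof of Theorem 1.** For membership, we guess a policy tree. By Observation 1, its objective value is that of a linear program of exponential size, in which infeasible leaves contribute no cost constraint. The value $v$ is computed in the same way from the tree of all decision sequences. Both problems are thus in NEXP.

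For hardness, we reduce from satisfiability of a succinct formula.

*Step 1: a system of equations.* Represent true by $+1$ and false by $-1$. A clause with literal values $\lambda_1,\lambda_2,\lambda_3$ is satisfied exactly if $\lambda_1+\lambda_2+\lambda_3+\eta+\eta'=1$ for some $\eta,\eta'\in\{\pm1\}$. Introduce two such variables for each clause, and replace the constant $1$ in all equations with one further sign variable. This preserves solvability, because all signs can be reversed simultaneously.

Pad the coefficient matrix with zeros to order $N\times N$, where $N=K^n$ and $n\ge1$ is minimal. The formula is satisfiable exactly if
$$\sum_{i=1}^Na_{ji}\sigma_i=0\qquad\forall j=1,\dots,N\tag{EC.2}$$
has a solution $\sigma\in\{\pm1\}^N$. The $a_{ji}$ are integers with $|a_{ji}|\le3$ and $\sum_i|a_{ji}|\le6$, and a circuit of polynomial size computes them. Define
$$\rho_i=\frac{\sum_j7^{j-1}a_{ji}}{\sum_j7^{j-1}}\in[-3,3].$$
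If integers $c_j$ with $|c_j|\le6$ satisfy $\sum_j7^{j-1}c_j=0$, then successive reduction modulo $7$ shows that they all vanish. Hence (EC.2) is equivalent to $\sum_i\sigma_i\rho_i=0$.

*Step 2: the instance.* Let $T=2n$. In each stage $t\le n$, the adversary reveals $\theta_{t,1},\dots,\theta_{t,K-1}\in[-1,1]$, and we write $\theta_{t,K}=-\sum_{\kappa<K}\theta_{t,\kappa}$. The decision maker selects a *direction* $\kappa_t\in\mathcal K$ and pays $3(K-1)\theta_{t,\kappa_t}$. We identify $(\kappa_1,\dots,\kappa_n)$ with an index $i\in\{1,\dots,N\}$. In stage $1$, the adversary also reveals $s\in[-1,1]$. In stage $n$, the decision maker also selects a sign $\sigma$.

The last $n$ stages form a scalar search with $u_0=u_N=0$ and the additional cost $a_{ji}\sigma s+u_{j-1}-7u_j$. By Lemma 2, this search has value $\sigma\rho_is$. It has $K$ options per stage, so we may assume that policy trees list all of them. Lemma 1 yields an instance with properties (i) and (ii) in polynomial time.

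The adversary can set all parameters to zero, so $v\ge0$. A fully adaptive decision maker can always select a direction with $\theta_{t,\kappa_t}\le0$ and a sign with $\sigma\rho_is\le0$, so $v=0$. Proposition 1 gives $v_{K+1}=0$, which proves (iii).

*Step 3: regular trees.* Call a node of depth less than $n$ *regular* if its children carry all $K$ directions, and call a policy tree regular if all such nodes are. For fixed $s$, let the *cost-to-go* of a node be its value excluding the payments already made. It does not depend on the earlier parameters $\theta_t$.

If the children of a regular node have costs-to-go $V_1,\dots,V_K\in[-3,3]$ with mean $\bar V$, then the node has cost-to-go
$$\max_\theta\min_\kappa\big[V_\kappa+3(K-1)\theta_\kappa\big]=\bar V.\tag{EC.3}$$
Indeed, the minimum is at most $\bar V$ because the $\theta_\kappa$ sum to zero. Equality holds for $\theta_\kappa=(\bar V-V_\kappa)/(3(K-1))$, which is admissible since $|\bar V-V_\kappa|\le6(K-1)/K\le3(K-1)$.

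A regular tree has exactly one node of depth $n$ for each index $i$, and this node carries a sign $\sigma_i$. Every sign vector arises in this way. By (EC.3), the objective value of the tree is
$$\max_{s\in[-1,1]}\frac sN\sum_i\sigma_i\rho_i=\frac1N\Big|\sum_i\sigma_i\rho_i\Big|.$$

*Step 4: other trees.* Consider a tree that is not regular, and let $s=0$. All costs-to-go are nonnegative, since the adversary can play zeros. Suppose that a node lacks direction $\kappa^\star$. The choice $\theta_{\kappa^\star}=-1$ and $\theta_\kappa=1/(K-1)$ for $\kappa\ne\kappa^\star$ shows that its cost-to-go is at least $3$.

If a regular node has a child with positive cost-to-go, then its own cost-to-go is positive. This follows from (EC.3) after truncating the children's values at $3$. Positivity therefore propagates to the root, and the tree has a positive objective value.

There are finitely many policy trees. We conclude that $v_K\ge0=v$, with equality exactly if the formula is satisfiable. □

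**Proof of Proposition 2.** If no $y$ satisfies $Wy\le h$, both problems are infeasible. Otherwise, an optimal policy tree has a feasible leaf. Proceeding from the root, replace each subtree without a feasible leaf by a copy of a sibling subtree that has one. The objective value is unchanged, so we may impose $Wy^k\le h$ for all $k$.

By Observation 1, the value of such a tree is the maximum of $\tau$ subject to $\tau\le(\xi^k)^\top Cy^k$ and $A\xi^k\le b$ for all $k$, where the leaves in each $S\in\mathcal S_t$ share the variable $\xi_t$. This linear program is feasible and bounded. Its dual, with multipliers $\beta_k$ and $\alpha^k$, yields (1) with $p^k=\beta_ky^k$. The bounds on $p^k$ in (1) express this product exactly, because $y^k$ is binary and $\beta_k\in[0,1]$. Each leaf contributes $\mathrm{poly}(|I|)$ to the size. □

**Proof of Theorem 2.** By Lemma 1, Example 1 is an instance of the required form. Apply Lemma 2 with $D=2$, $s=1$ and $a=(1,0,\dots,0)$, where $a_1$ accounts for the left boundary value. As each stage has $K$ options, we obtain $v=v_K=1/(2^N-1)$ with $N=K^T$.

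We show that a finite optimal value of a MILP of size $B$ has denominator at most $2^B$. By (F2), we can fix the integer variables at optimal values. The remaining linear program has an optimal solution in which some variables vanish and the others solve a nonsingular square subsystem of tight constraints.

Multiply each of these constraints by the product of the denominators of its nonzero data $p/q$ in the original MILP. Its coefficients and right-hand side become integers. The 1-norm of its coefficient vector is at most
$$\Big(\prod q\Big)\sum\frac{|p|}q\le\prod(q+|p|).$$
The determinant $\Delta$ of the scaled subsystem is bounded in absolute value by the product of these norms. Let $q_0$ be the product of the denominators in the objective. By Cramer's rule, $\Delta q_0$ times the optimal value is an integer. Moreover, $|\Delta|q_0\le\prod(q+|p|)\le2^B$, where the product now runs over all nonzero data.

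Thus $2^B\ge2^N-1$. Since $B$ is an integer and $N\ge2$, we have $B\ge N$. □

**Proof of Corollary 1.** Apply (F1) and the reduction of Theorem 1 to the language in (F3). An input of length $m$ yields an instance with $|I|\le\mathrm{poly}(m)$ and $K^T=N^2\le K^22^{am}$, where $a$ does not depend on $K$. By (F2), there is a constant $\gamma$ such that feasibility of a MILP of input length $\ell$ is decidable in nondeterministic time $O(\ell^\gamma)$. For $c=1/(2a\gamma)$, the algorithm in the statement would decide the language in nondeterministic time $2^{m/2}\mathrm{poly}(m)$, which contradicts (F3). □

**Proof of Proposition 3.** For (i), infeasibility can be detected by enumeration. Otherwise we may restrict ourselves to clean trees, as in the proof of Proposition 2. Let $Q$ be the dimension of $\xi$, let the positive integer $\Gamma$ bound the sum of the absolute entries of $C$, and let $\psi_t$ be the support function of $\Xi^t$.

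Since $\Xi$ is the box, the value function $V$ of a clean subtree at depth $t$ extends to all real vectors $(\xi_0,\dots,\xi_t)$. It is concave, and its supergradients lie in $\Pi_t=\{\pi:\|\pi\|_\infty\le\Gamma\}$. Define $V^*(\pi)=\max_{\xi\in\Xi^t}[V(\xi)-\pi^\top\xi]$. Then
$$V(\xi)=\min_{\pi\in\Pi_t}\big[\pi^\top\xi+V^*(\pi)\big]\qquad\forall\xi\in\Xi^t,$$
where the minimum is attained at any supergradient.

Now let $V$ belong to a node at depth $t-1$ whose children have the value functions $V_1,\dots,V_K$. Substitute the above representation for each $V_k$, and apply the minimax theorem to $\Xi^t$ and the convex hull of the truncated epigraphs of the convex functions $V_k^*$ over $\Pi_t$. This gives
$$V^*(\pi)=\min_{\substack{\beta\ge0,\ \mathbf e^\top\beta=1\\ \pi_1,\dots,\pi_K\in\Pi_t}}\ \psi_t\Big(\sum_k\beta_k\pi_k-(\pi,0)\Big)+\sum_k\beta_kV_k^*(\pi_k).\tag{EC.4}$$

Let $G_t(y_0,\dots,y_t,\pi)$ be the minimum of $V^*(\pi)$ over all clean subtrees below the given history. The children's subtrees are chosen independently, and $\beta\ge0$. Hence the functions $G_t$ satisfy (EC.4) with an additional minimization over $K$ next decisions that admit feasible completions. We have $G_T(y,\pi)=\psi_T(Cy-\pi)$ and $v_K=\min_{y_0}G_0(y_0,0)$.

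On $\Pi_t$, each $G_t$ is 1-Lipschitz in the 1-norm and bounded in absolute value by $2\Gamma Q$. Restricting all entries of $\beta$ and $\pi_k$ to multiples of $2^{-r}$ therefore causes an error of $O(K\Gamma Q2^{-r})$ per stage. These errors add up over the stages, since $\mathbf e^\top\beta=1$. It thus suffices to take $r$ polynomial in $|I|$ and $\log(1/\epsilon)$. All numbers in the discretized recursion have polynomial length, and a depth-first evaluation uses polynomial space.

For (ii), we simulate the protocol in (F4) as a game against nature (Papadimitriou 1985), using one stage per bit. The decision maker selects the prover's bits freely. For each coin toss, the adversary reveals $\theta\in[-1,1]$, after which she selects the outcome $o\in\{0,1\}$ and pays $(2o-1)\theta$. At the end she pays $1$ if the verifier rejects. For $V_0,V_1\in[0,1]$, we have
$$\max_{\theta\in[-1,1]}\min\{V_0-\theta,V_1+\theta\}=(V_0+V_1)/2.$$
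By backward induction, $v$ is the minimal rejection probability. Every stage has two options, so $v_K=v$, and Lemma 1 completes the reduction. □

**Proof of Theorem 3.** By Observation 1, a policy tree has value at most zero exactly if no scenario tree satisfies $f(y^k,\xi^k)>0$ for all $k$. If $W$ has $L$ rows, each of these conditions is a disjunction of $L+1$ strict linear inequalities. Hence $v_K\le0$ exactly if there is a policy tree such that, for every selection of one inequality per leaf, no scenario tree satisfies the selected inequalities. The last condition can be checked by linear programming in exponential time. This proves membership.

For hardness, let $\varphi(z,w)$ be as in (F1). After padding, $z$ has $N=K^n$ components, $(z,w)$ has $N'=K^{n+1}$ components, and there are $2^r$ clauses. Variables take the values $\pm1$. The literal $(j,d)$ asserts that variable $j$ equals $d$, where the components of $z$ are numbered first.

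*Step 1: testing a digit.* Each $s\in[-1,1]$ defines an assignment $d(s)\in\{\pm1\}^{N'}$ as follows. Starting from $s_0=s$, let $d_j(s)=1$ if $s_{j-1}\ge0$ and $d_j(s)=-1$ otherwise, and set $s_j=4s_{j-1}-2d_j(s)$.

The *test* of a literal $(j^\star,d^\star)$ begins with a search of depth $n+1$. Its values are pairs $u_j=(\underline u_j,\overline u_j)$, with $u_0=(s,s)$ and $u_{N'}=(-1,1)$. Suppose that the search ends in $[j-1,j]$. Call $d\in\{\pm1\}$ *permitted* if $j\ne j^\star$ or $d=d^\star$. In two further stages, one for each $d\in\{\pm1\}$, the decision maker selects one of the inequalities
$$\underline u_j\ge4\underline u_{j-1}-2d,\qquad\overline u_j\le4\overline u_{j-1}-2d.$$
She *passes* if her selected inequality holds for each permitted $d$. By Lemma 2(i), the adversary can make her fail exactly if there are values $u_j$ and permitted signs $d_j$ with
$$\underline u_j<4\underline u_{j-1}-2d_j,\qquad\overline u_j>4\overline u_{j-1}-2d_j\qquad\forall j=1,\dots,N'.\tag{EC.5}$$
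The test has two properties.

(a) *She can pass the test of every literal that is false under $d(s)$.* Suppose that (EC.5) holds, and define $s'_0=s$ and $s'_j=4s'_{j-1}-2d_j$. By induction, $\underline u_j\le s'_j\le\overline u_j$, so $|4s'_{j-1}-2d_j|\le1$. Thus $s'_{j-1}$ is nonzero and has the sign $d_j$. It follows inductively that $d_j=d_j(s)$ for all $j$. In particular $d_{j^\star}(s)=d^\star$, so the literal is true.

(b) *For every assignment $d$, there is an $s$ for which the adversary can make her fail the test of every literal that is true under $d$.* Set $s'_{N'}=0$ and $s'_{j-1}=(s'_j+2d_j)/4$, so that $|s'_j|\le2/3$ for all $j$, and let $s=s'_0$. Define $\delta_0=0$ and $\delta_j=5^{j-N'}$ for $j\ge1$. The pairs $u_j=(s'_j-\delta_j,s'_j+\delta_j)$ lie in $[-1,1]^2$ and have the prescribed boundary values. They satisfy (EC.5) because $\delta_j>4\delta_{j-1}$.

*Step 2: the instance.* The cost is zero, and the game has three phases.

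1. In each stage $t\le n$, the adversary reveals $\theta_t\in[-1,1]$ and the decision maker selects a direction $\kappa_t\in\mathcal K$. The directions determine an index $i\le N$. In stage $1$, the adversary also reveals $s,\mu\in[-1,1]$. In stage $n$, she also selects a sign $\sigma$.
2. In the next $r+2$ stages, she selects one bit each. These bits specify a *mode* in $\{0,1\}$ and a *challenge*, which is either a clause of $\varphi$ or the clause consisting of three copies of $(i,\sigma)$.
3. The three literals of the challenge are tested one after the other, each with its own search parameters.

In mode $1$, the constraints are $\mu\ge0$ and $2(\kappa_t-1)\le K(\theta_t+1)\le2\kappa_t$ for all $t\le n$. In mode $0$, they require that $\mu\le0$ and that she passes all three tests.

Each of these inequalities involves at most two uncertain parameters. They come from a list of polynomial length, and Lemma 1 applies with $\Gamma=\max\{7,2K\}$. No stage after stage $n$ has more than $K$ options, so we may assume that the continuation is fully adaptive.

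*Step 3: correctness.* Define regular trees as in the proof of Theorem 1. If a tree is not regular, consider a node of minimal depth that lacks a direction. The adversary plays $\mu=1$, which forces mode $1$. By playing the midpoints of the corresponding ranges of $\theta_t$, he forces first the path to this node and then the missing direction. The tree is thus infeasible.

A regular tree can respond to every $\mu\ge0$ in mode $1$. For $\mu<0$, mode $0$ is forced and the directions are unrestricted. Let $z_i$ be the sign at the node of depth $n$ with index $i$. Every $z\in\{\pm1\}^N$ arises from a regular tree.

Suppose that $\varphi(z,w)$ holds for some $w$. The adversary plays $\mu=-1$ and the value $s$ that (b) provides for the assignment $(z,w)$. Every challenge available in the tree contains a true literal, so the tree is infeasible.

Suppose instead that $\varphi(z,\cdot)$ is unsatisfiable, and consider any $s$ and $\mu<0$. If $d(s)$ violates a clause, the decision maker challenges that clause. Otherwise $d_i(s)\ne z_i$ for some $i\le N$. She then moves to the node with index $i$ and challenges $(i,z_i)$. In both cases she passes all tests by (a), so the tree is feasible.

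Hence $v_K=0$ exactly if $\varphi(z,\cdot)$ is unsatisfiable for some $z$, and $v_K=+\infty$ otherwise. Finally, with $K+1$ policies she can extend a regular tree so that it contains both signs for one index $i$. One of the two literals is false under $d(s)$, whatever the value of $s$. Thus $v=v_{K+1}=0$. □

**Proof of Corollary 2.** By (F2), such an algorithm would place feasibility of $\mathcal P_K$ in NEXP. Theorem 3 would then give $\mathrm{coNEXP}\subseteq\Sigma_2^{\mathrm{EXP}}\subseteq\mathrm{NEXP}$, and hence NEXP = coNEXP. □

**Proof of Proposition 4.** Pad a succinct formula to $N=K^n$ variables. For each variable, add a clause that contains only this variable and its negation. Repeat clauses until there are $2^r$ of them.

The adversary reveals $\xi_1\in[0,1]^r$ and nothing else. The decision maker takes no decision before stage $n$, in which she names a literal. In stage $n+q$, $q=1,\dots,r$, she selects a bit $o_q$ subject to $|o_q-\xi_{1,q}|\le1/2$. She pays $0$ if her literal occurs in the clause with binary index $(o_1,\dots,o_r)$, and $1$ otherwise. Lemma 1 encodes this cost.

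A policy tree holds $N$ literals at depth $n$. If they meet every clause, she rounds $\xi_1$, moves to a literal of the resulting clause and pays $0$. If they miss a clause, the adversary reveals its index. This forces all bits $o_q$, even if the constraints are relaxed by $\epsilon<1/2$, so she pays at least $1$. Rounding always guarantees a cost of at most $1$.

Because of the added clauses, $N$ literals meet every clause exactly if they form a satisfying assignment. Thus $v_K=0$ if the formula is satisfiable, and $v_K=1$ otherwise.

For the language in (F3), this construction has $T=n+r=O(m)$ stages. A MILP as in the statement, with its objective constrained to be at most $1/2$, is feasible exactly if $v_K=0$. The second assertion now follows as in the proof of Corollary 1. □
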